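# On the worst-case cost of the Hinge Finding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares fitting of a hinge function to $n$ points of $\mathbb{R}^d$ can be solved globally by enumerating the $O(n^d)$ separable partitions of the points, as in Queiroz, Humes and Júdice (Comput. Oper. Res. 31 (2004) 101). The usual inexpensive alternative is Breiman's Hinge Finding Algorithm (HFA). It is shown that, for every fixed $d$, there are data sets and balanced starting partitions for which the HFA visits $\Omega(n^d)$ partitions before stopping. This order is the largest possible. The bound holds for the damped HFA and for every other choice of step lengths in $[0,1]$, and it becomes exponential in $n$ when $d$ is a suitable constant fraction of $n$. The undamped HFA can also have cycles of length $\Omega(n^d)$. When $d$ is part of the input, deciding whether it cycles is PSPACE-complete.

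**Scope and purpose**

Hinges are usually fitted by alternating between partitioning the data and solving two linear regressions. This work determines the worst-case order of the number of partitions visited by that heuristic in each fixed dimension. It equals the order of complete enumeration, and no line search along the segment to the next fit can reduce it.

*MSC:* 62J02; 90C26; 68Q25

*Keywords:* Hinge functions; Alternating minimization; Separable partitions; Lower bounds

## 1. Introduction

A hinge function is the maximum of two affine functions. Fitting one to data is the basic subproblem of the hinging hyperplanes model of Breiman [1]. His Hinge Finding Algorithm (HFA) fits an affine function to each side of a partition of the data, reassigns every point to the function that is larger there, and repeats. The iteration may cycle. Pucar and Sjöberg [2] interpreted it as a Newton method and added a line search, obtaining the damped HFA. The version with more than two affine pieces is the heuristic of Magnani and Boyd [3]. For Gaussian designs and suitable initialization, it converges quickly to a neighbourhood of the true parameters [4].

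Queiroz, Humes and Júdice [5] proposed a global method, which branches over the separable partitions of the data. There are $O(n^d)$ of these for $n$ points in $\mathbb{R}^d$. Their implementation calls the HFA to obtain upper bounds, and in their experiments the initial call takes between 11 and 73 iterations. They also point out that cycling of the HFA is difficult to identify. Two questions follow. Does the local method have a better worst-case bound than the number of separable partitions, at least with a good line search? And how hard is it to recognize cycling?

The author knows of no earlier lower bound for the HFA that is superlinear in $n$. The closest results concern the $k$-means method. Har-Peled and Sadri [6] obtained $\Omega(n)$ iterations for two centres on a line. With a number of centres that grows with $n$, Arthur and Vassilvitskii [7] obtained a superpolynomial bound, Vattani [8] obtained an exponential bound in the plane, and Roughgarden and Wang [9] proved PSPACE-completeness.

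Two ideas are borrowed from earlier work. One is a chain of gadgets of decreasing scale, each of which restarts the next, as in [8]. The other is the use of a counter to drive a computation inside an energy-decreasing system, as in Orponen's work on Hopfield networks [10].

The main result of this paper is that the HFA can visit a fixed fraction of all separable partitions, the fraction depending only on $d$. This remains true for arbitrary step lengths in $[0,1]$. The construction fits $d$ nested counters, each with $\Omega(n/d)$ positions, into dimension exactly $d$. A fast counter has only a minute influence on a slower one, so the slower one must wait almost exactly at a threshold. The data are arranged so that all larger influences cancel identically while it waits. The second question is answered by a simulation of threshold networks.

Section 2 states the main theorem and gives two tools. Section 3 describes an abstract counter, which is realized by a data set in Section 4. Section 5 treats cycling and PSPACE-hardness, and Section 6 concludes.

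## 2. The algorithm and the separable partitions

Let $(a_i,b_i)\in\mathbb{R}^d\times\mathbb{R}$, $i=1,\dots,n$, be the data, and let $A_i$ be the row vector $(a_i,1)$. A hinge $z=(x,y)$ has error
$$E(z)=\sum_{i=1}^n(\max\{A_ix,A_iy\}-b_i)^2$$
and induces the set $P(z)=\{i\mid A_ix\ge A_iy\}$. A partition $(P,Q)$ is identified with $P$. It is *separable* if some hinge induces it. The *fit* $\Phi(P)$ is the minimizer of
$$E_P(z)=\sum_{i\in P}(A_ix-b_i)^2+\sum_{i\in Q}(A_iy-b_i)^2 .$$
If there are several minimizers, the one of least norm is taken. All fits in the constructions below are unique. A partition is *fixed* if $P(\Phi(P))=P$.

### 2.1. Runs and the main theorem

**Definition 1.** A *run* from $P^0$ is a sequence
$$z^1=\Phi(P^0),\qquad P^k=P(z^k),\qquad z^{k+1}=z^k+\lambda_k(\Phi(P^k)-z^k)\quad(k\ge1),$$
with arbitrary $\lambda_k\in[0,1]$. It is *successful* if some $P^k$ is fixed, or if $z^k$ converges to a local minimizer of $E$.

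The HFA takes $\lambda_k=1$ and stops at the first fixed partition. The damped HFA takes the first of $1,\frac12,\frac14,\dots$ that decreases $E$.

The number of ordered separable partitions is at most $2v_d(n)$ [11,12], where
$$v_d(n)=\sum_{i=0}^d\binom{n-1}{i}\le (en/d)^d\qquad(n\ge d).$$
In [5] the count is written with $m=d+1$ in place of $d$. The smaller value applies because the $a_i$ lie in $\mathbb{R}^d$.

**Theorem 2.** *There is an absolute integer constant $c$ with the following property. For all positive integers $d,N$ and $n\ge cdN$, one can construct, in time polynomial in $n$, a set of $n$ rational data points in $\mathbb{R}^d\times\mathbb{R}$ and a separable partition $P^0$, whose sides differ in size by at most one, such that:*

(a) *Every successful run from $P^0$ visits at least $N^d$ different partitions.*

(b) *At every iterate $z^k\ne\Phi(P^k)$ of a run from $P^0$, every step length in $(0,1]$ strictly decreases $E$. The damped HFA therefore coincides with the HFA, and both stop.*

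*Both properties persist under all sufficiently small perturbations of the data.*

**Corollary 3.** *For $n\ge cd$, the largest number of partitions visited by a terminating execution of the HFA, or of the damped HFA, lies between $\lfloor n/(cd)\rfloor^d$ and $2(en/d)^d$. It is $\Theta(n^d)$ for fixed $d$, and $2^{\Theta(n)}$ for $n=2cd$.*

### 2.2. Pinning one slope

Write the points of $\mathbb{R}^d$ as $(\alpha,t)$, where $t\in\mathbb{R}$ and $\alpha\in\mathbb{R}^d$ satisfies $\sum_j\alpha_j=1$. Every affine function is then uniquely of the form $\alpha\cdot x+\sigma t$ with $x\in\mathbb{R}^d$. Data points are written as triples $(\alpha,t,b)$, and $e_1,\dots,e_d$ are the unit vectors.

A *pinned hinge* is a function $\max\{\alpha\cdot x-t,\ \alpha\cdot y\}$. It puts a point in $P$ if and only if $\alpha\cdot(x-y)\ge t$. Call a partition *regular* if the vectors $\alpha_i$ on each side span $\mathbb{R}^d$. Its *pinned fit* is the unique minimizer of
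$$\sum_{i\in P}(\alpha_i\cdot x-t_i-b_i)^2+\sum_{i\in Q}(\alpha_i\cdot y-b_i)^2 .$$
Two distant points, called *anchors*, make the true fit imitate the pinned one.

**Lemma 4.** *Enlarge a regular partition by adding one or more copies of $(e_1,-L,L)$ to $P$ and one or more copies of $(e_1,L,0)$ to $Q$. For large $L$ its fit is unique, and as $L\to\infty$ it converges to the pinned fit. At each anchor, the residual of its own piece tends to $0$, and its own piece exceeds the other by $L+O(1)$.*

**Proof.** On the side $P$, replace the variable $\sigma$ by the anchor residual $r=x_1-\sigma L-L$, so that $\sigma=-1+(x_1-r)/L$. With $\nu$ copies of the anchor, the objective is
$$\nu r^2+\sum_{i\in P}\big(\alpha_i\cdot x-t_i-b_i+t_i(x_1-r)/L\big)^2 .$$
At $1/L=0$ this is a strictly convex quadratic, minimized by the pinned $x$ and $r=0$. Its minimizer is continuous in $1/L$ there. The side $Q$ is treated in the same way, with $\sigma=(r-y_1)/L$. The two slopes are $-1+O(1/L)$ and $O(1/L)$, which gives the last assertion. □

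### 2.3. The size of small parameters

**Remark 5.** Several parameters, including $1/L$, will be taken sufficiently small, one after another. Each can be taken of the form $2^{-\mathrm{poly}(n)}$.

Indeed, the data will be quotients of integer polynomials in the parameter, with degrees and coefficient lengths polynomial in $n$. By Cramer's rule the same is true of the fits, their residuals and their errors, uniformly over the partitions considered. Every requirement will be a sign condition on such a rational function. A nonzero integer polynomial with coefficients bounded by $H$ in absolute value has constant sign on $(0,1/(1+H))$. Since only a bounded number of parameters is used, the final data have polynomial length.

## 3. A counter that tolerates delays

Put $K=8(N+1)$. All congruences below are modulo 4. A *state* is a vector $p\in\{0,\dots,K\}^d$, with the convention $p_0=0$. Its $j$th coordinate is the position of *level* $j$.

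**Definition 6.** Level $j$ is *ready* in state $p$ if one of the following holds:

- $j=d$ or $p_j$ is odd;
- $p_j\equiv0$ and $p_{j+1}=K$;
- $p_j\equiv2$ and $p_{j+1}=0$.

The *counter map* $\psi$ is given by
$$\psi_j(p)=\begin{cases}\min\{p_j+1,K\}&\text{if } p_{j-1}\equiv0\text{ and level $j$ is ready},\\ p_j&\text{if } p_{j-1}\equiv0\text{ and level $j$ is not ready},\\ K&\text{if } p_{j-1}\equiv1,\\ 0&\text{if } p_{j-1}\equiv2\text{ or }3.\end{cases}$$
A *trajectory* is a sequence of states in which $p_j^{k+1}$ lies between $p_j^k$ and $\psi_j(p^k)$, inclusive, for all $j$ and $k$.

Thus a level waits for the next one to reach the top, resets it, waits for it to reach the bottom, and releases it. The freedom in a trajectory will account for the step lengths.

**Lemma 7.** *The only fixed point of $\psi$ is $(K,\dots,K)$. A trajectory that starts with $p_1\le K/2$ and reaches $p_1=K$ contains at least $N^d$ different states.*

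**Proof.** The state $(K,\dots,K)$ is fixed. Let $p$ be any fixed point. It is shown by downward induction on $j$ that $p_{j-1}\equiv0$ implies $p_j=K$. For this it suffices that level $j$ be ready, which is automatic if $j=d$ or $p_j$ is odd. If $p_j\equiv0$, then $p_{j+1}=K$ by induction. If $p_j\equiv2$, then $p_{j+1}=\psi_{j+1}(p)=0$. This proves the implication. Since $p_0\equiv K\equiv0$, all coordinates equal $K$.

Call a time interval a *sweep of level $j$* if $p_{j-1}\equiv0$ throughout, $p_j\le K/2$ at its start, and $p_j=K$ at its end. During a sweep, $p_j$ rises by 0 or 1 at each step. Let
$$R=\{4i\mid N+2\le i\le 2N+1\}.$$
Then $|R|=N$, and $K/2+4\le r<K$ for $r\in R$. The claim is that, during any sweep of level $j$, the vector $(p_j,\dots,p_d)$ takes every value in $R^{d-j+1}$.

This is clear for $j=d$. Let $j<d$ and $r\in R$. At the step that takes $p_j$ from $r-2$ to $r-1$, level $j$ is ready, so $p_{j+1}=0$. Since $\psi_{j+1}=0$ while $p_j\in\{r-2,r-1\}$, one still has $p_{j+1}=0$ at the first time with $p_j=r$. At the last such time level $j$ is ready, so $p_{j+1}=K$. The interval on which $p_j=r$ is therefore a sweep of level $j+1$, and the claim follows by induction. The case $j=1$ is the lemma. □

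## 4. A data set that realizes the counter

Let $M=CK$ and $\varepsilon=1/C$, where $C$ is a sufficiently large absolute integer. The constants in $O(\varepsilon)$, $O(K)$ and $O(\varepsilon K)$ are absolute. Define periodic sequences $\beta,\gamma$ and their partial sums as follows.

| $q \bmod 4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| $\beta_q$ | 1 | 2 | 1 | 2 |
| $\gamma_q$ | 1 | −1 | −1 | 1 |
| $\Gamma(q)=\sum_{i=1}^q\gamma_i$ | 1 | 0 | −1 | 0 |
| $B(q)=\sum_{i=1}^q\gamma_i\beta_i$ | 1 | −1 | −2 | 0 |

### 4.1. A single level

An isolated level is a one-dimensional pinned problem. It has $K$ points with positions $\bar t_q$ and responses $M\beta_q$, and $M$ further points on each side that contribute zero to the sums. When the first $p$ points are in $P$, its two intercepts and its break point are
$$\bar X(p)=\frac{\sum_{q\le p}(M\beta_q+\bar t_q)}{M+p},\qquad \bar Y(p)=\frac{\sum_{q>p}M\beta_q}{M+K-p},\qquad \theta(p)=\bar X(p)-\bar Y(p).$$
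As $\theta(p)$ involves only $\bar t_1,\dots,\bar t_p$, the positions can be defined recursively by
$$\bar t_{p+1}=\theta(p),\qquad \bar t_{p+2}=\theta(p)+1\qquad(p=0,2,\dots,K-2).$$
The break point of a level that is being reset will be
$$\theta^-(p)=\theta(p)-3K\Big(\frac{M+1}{M+p}+\frac{M}{M+K-p}\Big).$$

**Lemma 8.** *For large $C$, one has $|\bar X|,|\bar Y|,|\theta|\le2K$ and $|\bar t_q|\le3K$. Both $\theta$ and $\theta^-$ increase by more than $3/2$ when $p$ increases by one.*

**Proof.** Note that $\sum_q\beta_q=3K/2$, so $0\le\bar Y\le3K/2$. If $|\bar t_q|\le3K$ for $q\le p$, then $-3\varepsilon K\le\bar X(p)\le3K/2+3\varepsilon K$. The bounds follow by induction when $\varepsilon\le1/6$. Next,
$$\bar X(p)-\bar X(p-1)=\frac{M\beta_p+\bar t_p-\bar X(p-1)}{M+p},\qquad \bar Y(p-1)-\bar Y(p)=\frac{M\beta_p-\bar Y(p)}{M+K-p+1}.$$
Each of these is $\beta_p+O(\varepsilon)$. The increments of $\theta-\theta^-$ are $O(K/M)=O(\varepsilon)$. Hence the increments of both $\theta$ and $\theta^-$ are $2\beta_p+O(\varepsilon)$. □

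Consequently $\bar t_{q+1}-\bar t_q\ge1$ and, omitting terms whose index is out of range,
$$\bar t_p<\theta(p)=\bar t_{p+1}\quad(p\text{ even}),\qquad \bar t_{p+1}<\theta(p)<\bar t_{p+2}\quad(p\text{ odd}).\tag{1}$$
An isolated level thus advances from odd positions and is exactly tied at even ones. The next level will break the tie.

### 4.2. Coupling the levels

Let $\eta>0$ be small. Limits as $\eta\to0$ are taken with $d$ and $K$ fixed. Put $u_j=\eta^{d-j}$ for $j<d$ and $u_d=0$, and define
$$\rho_{jq}=\frac{1-\gamma_qu_j}{1+u_j^2},\qquad \pi_{jq}=\frac{\gamma_qu_j(1+\gamma_qu_j)}{1+u_j^2},\qquad \kappa_j=\frac{u_j(1-u_j^2)}{(1+u_j^2)^2}.$$
These numbers are chosen for the two exact identities
$$\rho_{jq}+\pi_{jq}=1,\qquad \rho_{jq}\pi_{jq}=\gamma_q\kappa_j.\tag{2}$$
Set $s_1=1$ and, for $j<d$,
$$\mu_j=\kappa_j/(3K),\qquad s_{j+1}=\mu_js_j,\qquad \omega_j=u_j\mu_j .$$
Terms that refer to the points or variables of a level $0$ or $d+1$ are to be omitted. Level $j$ consists of the following data points:

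- for $q=1,\dots,K$, the *active point* $(j,q)$, equal to $\big(\rho_{jq}e_j+\pi_{jq}e_{j+1},\ \rho_{jq}s_jt_{jq},\ \rho_{jq}s_jM\beta_q\big)$;
- $M$ copies of the *left ballast* $(e_j,-20Ks_j,20Ks_j)$;
- $M$ copies of the *right ballast* $(e_j,20Ks_j,0)$.

It remains to define $t_{jq}$. Let
$$\theta_j(p)=\frac{\sum_{q\le p}\rho_{jq}^2(M\beta_q+t_{jq})}{M+\sum_{q\le p}\rho_{jq}^2}-\frac{\sum_{q>p}\rho_{jq}^2M\beta_q}{M+\sum_{q>p}\rho_{jq}^2}.$$
For $p=0,2,\dots,K-2$ in turn, put
$$t_{j,p+1}=\theta_j(p)+\begin{cases}\omega_j(\theta(K)-1)&\text{if } j<d,\ p\equiv0,\\ -\omega_j(\theta^-(0)+1)&\text{if } j<d,\ p\equiv2,\\ -\eta&\text{if } j=d,\end{cases}\qquad t_{j,p+2}=t_{j,p+1}+1.\tag{3}$$
By induction, $t_{jq}\to\bar t_q$ as $\eta\to0$. Both recursions are triangular linear systems, so the data are rational functions of $\eta$ of the size required in Remark 5.

For a state $p$, let $P_p$ consist of all left ballast and the active points $(j,q)$ with $q\le p_j$. The ballast makes this partition regular.

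For any hinge, let $g_{jq}$ be the first piece minus the second at the point $(j,q)$, divided by $\rho_{jq}s_j>0$. The point is put in $P$ if and only if $g_{jq}\ge0$. For a pinned hinge write $x_j=s_jX_j$, $y_j=s_jY_j$ and $Z_j=X_j-Y_j$. Then
$$g_{jq}=Z_j-t_{jq}+\frac{\pi_{jq}}{\rho_{jq}}\mu_jZ_{j+1}=Z_j-t_{jq}+\gamma_q\omega_j(1+O(\eta))Z_{j+1}.\tag{4}$$

### 4.3. Computation of the fits

**Proposition 9.** *For small $\eta$ and every state $p$, the pinned fit of $P_p$ has the following properties.*

(i) *At each ballast point, its own piece strictly exceeds the other.*

(ii) *$g_{j1}>g_{j2}>\dots>g_{jK}$ for every $j$.*

(iii) *At each active point, both pieces are strictly below the response.*

(iv) *$g_{jq}>0$ for $q\le\psi_j(p)$, and $g_{jq}<0$ for $q>\psi_j(p)$.*

**Proof.** The residuals of the two pieces at $(j,q)$ are
$$s_j\big[\rho_{jq}(X_j-t_{jq}-M\beta_q)+\pi_{jq}\mu_jX_{j+1}\big],\qquad s_j\big[\rho_{jq}(Y_j-M\beta_q)+\pi_{jq}\mu_jY_{j+1}\big].$$
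Divide the normal equations for $x_j$ and $y_j$ by $s_j$. Using (2), $\kappa_{j-1}/\mu_{j-1}=3K$ and $\Gamma(K)=B(K)=0$, they become
$$\Big(M+\sum_{q\le p_j}\rho_{jq}^2+\sum_{q\le p_{j-1}}\pi_{j-1,q}^2\Big)X_j=\sum_{q\le p_j}\rho_{jq}^2(M\beta_q+t_{jq})+3KU_j-\kappa_j\mu_j\Gamma(p_j)X_{j+1},\tag{5}$$
$$\Big(M+\sum_{q>p_j}\rho_{jq}^2+\sum_{q>p_{j-1}}\pi_{j-1,q}^2\Big)Y_j=\sum_{q>p_j}\rho_{jq}^2M\beta_q-3KV_j+\kappa_j\mu_j\Gamma(p_j)Y_{j+1}.\tag{6}$$
Here $U_1=V_1=0$ and, for $j>1$,
$$U_j=\sum_{q\le p_{j-1}}\gamma_q(M\beta_q+t_{j-1,q}-X_{j-1}),\qquad V_j=\sum_{q\le p_{j-1}}\gamma_q(M\beta_q-Y_{j-1}).$$
On each block $q=4i+1,\dots,4i+4$, the sums of $\gamma_q$, of $\gamma_q\beta_q$ and of $\gamma_qt_{j-1,q}$ all vanish, the last one by (3). Therefore, for every $\eta$,
$$(U_j,V_j)=(0,0)\ \text{ if }p_{j-1}\equiv0,\qquad (U_j,V_j)=(-M-1,-M)\ \text{ if }p_{j-1}\equiv2.\tag{7}$$

*The limit.* As $\eta\to0$, the system (5)–(6) tends to a nonsingular triangular system. Its solution therefore converges, and the limit, marked by a star, satisfies
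$$X_j^*=\bar X(p_j)+\frac{3KU_j^*}{M+p_j},\qquad Y_j^*=\bar Y(p_j)-\frac{3KV_j^*}{M+K-p_j}.$$
Suppose that $|X_{j-1}^*|,|Y_{j-1}^*|\le9K$. After complete blocks are cancelled, at most three terms remain in each of $U_j^*$ and $V_j^*$. Both are thus $MB(p_{j-1})+O(K)$, and
$$X_j^*=\bar X(p_j)+3KB(p_{j-1})+O(\varepsilon K),\qquad Y_j^*=\bar Y(p_j)-3KB(p_{j-1})+O(\varepsilon K).$$
These have absolute value at most $8K+O(\varepsilon K)\le9K$. By induction, the bound $9K$ holds on all levels. Together with (7) and Lemma 8, this gives
$$\begin{array}{ll}Z_j^*=\theta(p_j)&\text{if }p_{j-1}\equiv0,\\ Z_j^*>3K&\text{if }p_{j-1}\equiv1,\\ Z_j^*=\theta^-(p_j)<-3K&\text{if }p_{j-1}\equiv2,\\ Z_j^*<-3K&\text{if }p_{j-1}\equiv3.\end{array}\tag{8}$$

Property (i) follows from $|Z_j^*|\le18K<20K$. Property (ii) follows from $g_{jq}\to Z_j^*-\bar t_q$. For (iii), divide by $\rho_{jq}s_j$. The two pieces tend to $X_j^*-\bar t_q\le12K$ and $Y_j^*\le9K$, while the response is at least $M>12K$.

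By (1) and (8), the limit of $g_{jq}$ has the strict sign required in (iv), with one exception. This is the case in which $p_{j-1}\equiv0$, $p_j<K$ is even, and $q=p_j+1$.

*The tied case.* Now $U_j=V_j=\Gamma(p_j)=0$. Equations (5) and (6) differ from the two fractions defining $\theta_j(p_j)$ only through the terms $\pi_{j-1,q}^2$. Hence
$$Z_j=\theta_j(p_j)+O(u_{j-1}^2),$$
with no error term if $j=1$.

If $j=d$, then (3) gives $g_{jq}=\eta+O(\eta^2)>0$, as required. If $j<d$, then $u_{j-1}^2=\eta^2u_j^2=o(\omega_j)$, because $\omega_j\sim u_j^2/(3K)$. Also $\gamma_q=1$ when $p_j\equiv0$, and $\gamma_q=-1$ when $p_j\equiv2$. By (3), (4) and (8),
$$\frac{g_{jq}}{\omega_j}\longrightarrow\begin{cases}1+\theta(p_{j+1})-\theta(K)&\text{if }p_j\equiv0,\\ 1+\theta^-(0)-\theta^-(p_{j+1})&\text{if }p_j\equiv2.\end{cases}$$
By Lemma 8, this limit equals $1$ if level $j$ is ready and is less than $-1/2$ otherwise. This proves (iv). □

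### 4.4. Proof of Theorem 2

Let $P^0=P_p$ with $p=(K/2,\dots,K/2)$. For small $\eta$, this partition is strictly induced by any pinned hinge with $Z_j=\bar t_{K/2}+\frac12$ for all $j$. Fix $\eta$ so that this and Proposition 9 hold.

The levels contain $d(K+2M)\le16(2C+1)dN$ points, so take $c=16(2C+1)+2$. Add copies of the two anchors alternately until there are $n$ points, and include the first anchor in every $P_p$. For large $L$, the partition $P^0$ is separable and its sides differ in size by at most one. By Lemma 4, properties (i)–(iv) hold for all true fits $\Phi(P_p)$, and (i) also holds at the anchors. Remark 5 gives the polynomial construction time.

Let $\mathcal H$ be the convex hull of these fits. Properties (i)–(iii) are linear inequalities in the hinge, so they hold on all of $\mathcal H$. By (i) and (ii), every hinge in $\mathcal H$ induces some $P_p$. Thus a run from any $P_p$ stays in $\mathcal H$ and defines a sequence of states $p^k$.

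This sequence is a trajectory. Indeed, $p^1=\psi(p^0)$ by (iv). For $k\ge1$, a point that lies on the same side for $z^k$ and for $\Phi(P^k)$ lies on that side for every convex combination of the two. So $p_j^{k+1}$ is between $p_j^k$ and $\psi_j(p^k)$.

By (i) and (iii), the inequality $E\le E_{P_p}$ holds on $\mathcal H$ for every state $p$. Let $z\in\mathcal H$, $P=P(z)$ and $z\ne\Phi(P)$. For $\lambda\in(0,1]$, put $z^\lambda=z+\lambda(\Phi(P)-z)$. Strict convexity of $E_P$ gives
$$E(z^\lambda)\le E_P(z^\lambda)<E_P(z)=E(z).\tag{9}$$
Hence the damped HFA accepts every full step. There are finitely many fits, so the HFA stops, from whichever $P_p$ it is started. This proves (b).

By (iv) and Lemma 7, the only fixed partition among the $P_p$ is the one with $p=(K,\dots,K)$. Suppose that a run converges to a local minimizer $z$. Then $z\in\mathcal H$, and (9) forces $z=\Phi(P(z))$, so $P(z)$ is that fixed partition. The inequalities in (iv) are strict, so $P^k=P(z)$ for large $k$. Every successful run therefore reaches $(K,\dots,K)$, and Lemma 7 proves (a).

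The argument uses only the strict separability of $P^0$ and finitely many strict inequalities at solutions of nonsingular linear systems. These persist under small perturbations of the data. In particular, the points can be taken distinct and in general position. □

## 5. Cycling

### 5.1. Long cycles in fixed dimension

Changing two points makes the counter start again after it finishes.

**Proposition 10.** *For $n\ge cdN$ there are $n$ data points in $\mathbb{R}^d\times\mathbb{R}$ and a separable starting partition from which the undamped HFA never stops and enters a cycle of length at least $N^d$.*

**Proof.** Replace two copies of the right ballast of level 1 by
$$(e_1,\ \theta(K)-1,\ -3KM)\qquad\text{and}\qquad(e_1,\ 20K,\ 3KM).$$
Regard the first as a point $(1,K+1)$. While both are in $Q$, all pinned fits are unchanged, since the fit on $Q$ does not involve $t$ and the two responses sum to zero. As $Z_1^*=\theta(p_1)$, the new point is sent to $P$ exactly when $p_1=K$.

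When $p_1=K+1$, the limiting normal equations give
$$X_1^*=\bar X(K)-3K+O(\varepsilon K),\qquad Y_1^*=3K+O(\varepsilon K).$$
Hence $-18K\le Z_1^*<-3K$, the ballast stays in place, and the next value of $p_1$ is $0$. The other levels behave as they do for $p_1=K$, because $U_2=V_2=0$.

Add the anchors as before. By Section 4.4, iterating $\psi$ from any state leads to $p_1=K$. So $p_1$ passes from $0$ to $K$ infinitely often, and the eventual cycle contains all states of one such passage. By Lemma 7 there are at least $N^d$ of them. □

### 5.2. Recognizing cycles

A *threshold network* with $\ell$ units is given by an integer $\ell\times\ell$ matrix $W$ and a vector $h\in(\mathbb{Z}+\frac12)^\ell$. Put $G(w)=Ww-h$. The network maps $w\in\{0,1\}^\ell$ to $T(w)$, where $T_j(w)=1$ if and only if $G_j(w)>0$.

**Lemma 11.** *From a threshold network with $\ell$ units one can construct, in polynomial time, $4\ell$ data points in $\mathbb{R}^\ell\times\mathbb{R}$ with regular separable partitions $P_w$, $w\in\{0,1\}^\ell$, such that the pinned fit of $P_w$ strictly induces $P_{T(w)}$.*

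**Proof.** Let $W_j$ be the $j$th column of $W$, and let $S_j$ be the sum of its entries. Put $H=2+2\sum|W_{ij}|+2\sum|h_j|$. For a small $\eta>0$, unit $j$ receives the pair
$$\big(e_j+\eta(W_j-S_je_j),\ 0,\ 1/\eta\big),\qquad(e_j,\ 0,\ S_j-1/\eta),$$
which lies in $P_w$ if and only if $w_j=1$. It also receives $(e_j,-H,H-h_j)$, always in $P_w$, and $(e_j,H,h_j-\sum_iW_{ji})$, never in $P_w$. For small $\eta$, a pinned hinge with $x_j-y_j=2w_j-1$ induces $P_w$.

The sum of $b\alpha$ over the pair of unit $j$ is exactly $W_j$. The right-hand sides of the normal equations for $x$ and $y$ are therefore $G(w)$ and $-G(w)$. Their matrices tend to $\operatorname{diag}(1+2w_j)$ and $\operatorname{diag}(3-2w_j)$ as $\eta\to0$. Hence
$$x_j-y_j\to\tfrac43G_j(w).$$
This limit is nonzero and less than $H$ in absolute value. The assertion follows for small $\eta$, whose length is polynomial in that of the network by the argument of Remark 5. □

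**Theorem 12.** *Let the input consist of rational data, in a dimension that is not fixed, and a separable starting partition.*

(a) *Deciding whether the undamped HFA stops is PSPACE-complete.*

(b) *Deciding whether a given point lies in $P$ when the damped HFA stops is PSPACE-hard, even for inputs on which it takes only full steps and does stop.*

**Proof.** The following simulation of machines by threshold networks is standard (cf. [10]). Take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations in binary, with one bit indicating acceptance, and let halting configurations be their own successors.

The successor map is computed by a layered circuit of polynomial size and some depth $D$, with AND, OR, NOT and copy gates. Each gate is a threshold unit. Identify the outputs with the inputs, and initialize the inputs and the intermediate layers with their values on the initial configuration. After $k$ parallel updates, the input layer holds the configuration reached in $\lceil k/D\rceil$ moves. The network thus reaches a fixed point, at which one unit $a$ records acceptance.

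(a) Add a unit $o$ with update $o\leftarrow a\wedge\neg o$. The new network reaches a fixed point if and only if the machine rejects. By Lemmas 11 and 4, the HFA simulates it step by step. Since PSPACE is closed under complementation, the problem is PSPACE-hard. It lies in PSPACE because one iteration takes polynomial time, and an execution that has not stopped after $2^n$ iterations never stops.

(b) Use the network without $o$, and let $\ell$ be its number of units. It is stationary from time $k_0=2^\ell$ on. Take also the levels of Section 4 with $N=2$ and $d=\ell+2$. Place the two data sets on disjoint sets of vectors $e_j$ in dimension $d+\ell$. Multiply all values $t$ and $b$ of the network data by $\delta>0$.

The pinned fits decouple, and those of the network are multiplied by $\delta$. After anchors are added, the HFA therefore runs the counter and the network side by side, and it stops when both are stationary. It remains to show that its steps decrease $E$.

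The counter visits at least $2^{\ell+2}$ states, so $p^k\ne p^{k+1}$ for $k\le k_0$. The proof of (9) applies to pinned fits as well. For $1\le k\le k_0$, the pinned error of the counter thus decreases strictly, by an amount independent of $\delta$. The pinned error of the network is proportional to $\delta^2$. Choosing first $\delta$ and then $1/L$ small, as in Remark 5, gives $E(z^{k+1})<E(z^k)$ for these $k$.

For $k>k_0$, only active points of the counter change sides. Property (iii) then gives
$$E(z^{k+1})\le E_{P^k}(z^{k+1})<E(z^k)$$
whenever $z^{k+1}\ne z^k$. So the damped HFA takes only full steps. In its final partition, the pair of unit $a$ lies in $P$ if and only if the machine accepts. □

By contrast, deciding whether the global optimum is at most a given value is in NP. One guesses a partition and solves the corresponding convex quadratic program of [5], which takes polynomial time [13].

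## 6. Conclusion and future work

In every fixed dimension, the count of separable partitions that bounds the enumerative method of [5] also gives the exact worst-case order for the local method it calls. For suitable data and a suitable balanced start, computing the initial upper bound alone takes $\Omega(n^d)$ iterations, however effective the later pruning is. No rule for choosing step lengths in $[0,1]$ avoids this. In unrestricted dimension, predicting the output of the damped HFA is PSPACE-hard, while the decision version of global optimization is in NP.

The examples use widely separated scales, and the neighbourhood in which they are shown to persist is very small. They do not conflict with the short runs reported in [5]. Three questions are not settled here: whether steps longer than one can improve the worst case, how many iterations are needed after a random perturbation of the data, and what the exact exponent is for a maximum of three or more affine functions.

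## References

[1] Breiman L. Hinging hyperplanes for regression, classification, and function approximation. IEEE Transactions on Information Theory 1993;39(3):999–1013.

[2] Pucar P, Sjöberg J. On the hinge finding algorithm for hinging hyperplanes. IEEE Transactions on Information Theory 1998;44(3):1310–8.

[3] Magnani A, Boyd SP. Convex piecewise-linear fitting. Optimization and Engineering 2009;10:1–17.

[4] Ghosh A, Pananjady A, Guntuboyina A, Ramchandran K. Max-affine regression: parameter estimation for Gaussian designs. IEEE Transactions on Information Theory 2022;68(3):1851–85.

[5] Queiroz M, Humes Jr C, Júdice J. On finding global optima for the hinge fitting problem. Computers & Operations Research 2004;31:101–22.

[6] Har-Peled S, Sadri B. How fast is the k-means method? Algorithmica 2005;41:185–202.

[7] Arthur D, Vassilvitskii S. How slow is the k-means method? In: Proceedings of the 22nd Symposium on Computational Geometry, 2006. p. 144–53.

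[8] Vattani A. k-means requires exponentially many iterations even in the plane. Discrete & Computational Geometry 2011;45:596–616.

[9] Roughgarden T, Wang JR. The complexity of the k-means method. In: Proceedings of the 24th European Symposium on Algorithms, 2016.

[10] Orponen P. The computational power of discrete Hopfield nets with hidden units. Neural Computation 1996;8(2):403–15.

[11] Cover TM. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers 1965;14:326–34.

[12] Harding EF. The number of partitions of a set of n points in k dimensions induced by hyperplanes. Proceedings of the Edinburgh Mathematical Society 1967;15:285–9.

[13] Kozlov M, Tarasov S, Hacijan L. Polynomial solvability of convex quadratic programming. Soviet Mathematics Doklady 1979;20:1108–11.
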